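\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[ruled,lined]{algorithm2e}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{On the convergence of methods for monotone nested variational inequalities: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of methods for nested variational inequalities}
\institute{}
\maketitle

\begin{abstract}
When both levels of a nested variational inequality are merely monotone, the available algorithms guarantee that limit points are solutions. Convergence of the whole sequence has required extra hypotheses on the lower level. We determine which hypotheses make it possible, whatever the algorithm. For a general class of lower-level problems, a convergent method exists if and only if one can bound a posteriori how much nearly feasible points outperform a solution. In that case an anchored Tikhonov algorithm converges too. If the class is a countable union of closed sets, and methods must tolerate vanishing errors in the data, the criterion becomes a directional error bound and all parameters can be fixed in advance. For convex lower-level programs this bound is equivalent to the Attouch--Czarnecki condition, which is therefore necessary. Among Denjoy--Carleman smoothness classes, it holds exactly for the quasianalytic ones.
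\end{abstract}

\section{Introduction}

A nested variational inequality (VI) uses an upper-level VI to choose among the solutions of a lower-level one. Equilibrium selection and simple bilevel convex optimization are its best known instances, see \cite{facchinei2014,samadi,solodov}.

Lampariello, Priori and Sagratella \cite{lps} showed that monotonicity of the two maps is enough to approach the solution set: all limit points of their Projected Averaging Tikhonov Algorithm (PATA) are solutions. The earlier schemes in \cite{facchinei2014,lampariello2020} needed a monotone plus upper-level map. The rates in \cite{lps} have since been improved \cite{dvurechensky,samadi}, but under the same assumptions convergence is still only subsequential. Theorems in which the iterates, or their averages, converge to a single point add a hypothesis on the lower level. This is typically weak sharpness, a H\"olderian error bound, or the summability condition of Attouch and Czarnecki \cite{attouch} and its operator form \cite{botcsetnek}. The most advanced statements of this kind that we know are in \cite{bot,dvurechensky}. Similar hypotheses appear when a third level is added \cite{cabot,shafiei}. Each of these conditions is sufficient for a particular scheme. The negative results we know concern particular methods \cite{bolte}, or a fixed number of first-order steps in high dimension \cite{chen}. They leave open what a cleverer method could achieve in the limit.

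We give a condition on the lower level that is necessary and sufficient for the existence of a convergent method. We also show that, whenever such a method exists, PATA with one additional vanishing term converges as well, and solves three-level problems too. As far as convergence is concerned, no algorithm has a wider scope than Tikhonov regularization.

Sufficiency follows by combining the analysis in \cite{lps} with the known device of penalizing on several scales \cite{cabot,qu}. The main contribution is the converse, where an arbitrary convergent method is used as a subroutine that produces error bounds. Its key step adapts the locking sequence argument of L.~Blum and M.~Blum \cite{blum} from inductive inference. The outcome is close in spirit to the Jayne--Rogers theorem on piecewise continuous functions \cite{jayne}, which we do not use.

\section{Problem definition and motivation}\label{sec:def}

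We write $\SOL(\Psi,K)$ for the set of $x\in K$ such that $\Psi(x)^\top(y-x)\ge0$ for all $y\in K$. The nested problem is to find a point of
\begin{equation}\label{eq:nested}
S^*\triangleq\SOL(G,S),\qquad\text{where}\quad S\triangleq\SOL(F,Y).
\end{equation}
We keep the assumptions of \cite{lps} throughout:
\begin{enumerate}
\item[(A1)] $G$ belongs to the set $\mathcal M(Y)$ of monotone Lipschitz maps from $Y$ to $\mathbb R^n$;
\item[(A2)] $F$ belongs to $\mathcal M(Y)$;
\item[(A3)] $Y\subset\mathbb R^n$ is a nonempty compact convex set, whose diameter we call $D$.
\end{enumerate}
The sets $S$ and $S^*$ are then nonempty, compact and convex. We use Minty's lemma: for $\Psi$ monotone and continuous and $K$ convex, $x\in K$ lies in $\SOL(\Psi,K)$ if and only if $\Psi(z)^\top(x-z)\le0$ for all $z\in K$, see \cite[Section 2.3]{fp}. The set $\mathcal M(Y)$ carries the norm $\|\Psi\|_\infty\triangleq\max_{y\in Y}\|\Psi(y)\|$.

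Given a third map $M\in\mathcal M(Y)$, the \emph{three-level problem} is to find a point of $\SOL(M,S^*)$. When $M$ is the identity, its only solution is the point of least norm in $S^*$.

We measure infeasibility by the natural residual, and set
\[
V(z)\triangleq\|P_Y(z-F(z))-z\|,\qquad Y_r\triangleq\{z\in Y: V(z)\le r\},
\]
so that $Y_0=S$. Two quantities govern the analysis:
\[
E_e(r)\triangleq\max_{z\in Y_r}e^\top z-\max_{z\in S}e^\top z,
\qquad
\Delta_x(r)\triangleq\max_{z\in Y_r}G(z)^\top(x-z).
\]
The first tells how far $Y_r$ extends beyond $S$ in the direction $e\in\mathbb R^n$. The second tells by how much a nearly feasible point can outperform $x\in Y$ at the upper level. For $x\in S^*$, monotonicity of $G$ gives
\begin{equation}\label{eq:chain}
0\le\Delta_x(r)\le E_{-G(x)}(r)\le\|G(x)\|\max_{z\in Y_r}\dist(z,S).
\end{equation}
All these terms vanish as $r\downarrow0$, but they may do so arbitrarily slowly.

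To speak about necessity we must say what a hypothesis is and what a method is. Let $\hat Y\triangleq Y\times[0,1]$ and, for $\Psi\in\mathcal M(Y)$, let $\hat\Psi(x,u)\triangleq(\Psi(x),0)$. Thus $\SOL(\hat F,\hat Y)=\hat S\triangleq S\times[0,1]$.

\begin{definition}
A \emph{class} $\mathcal F$ assigns a possibly empty set $\mathcal F(Y)\subseteq\mathcal M(Y)$ to every $Y$ as in (A3), in such a way that $F\in\mathcal F(Y)$ implies $\hat F\in\mathcal F(\hat Y)$. The class is \emph{$\sigma$-closed} if each $\mathcal F(Y)$ is a countable union of closed subsets of $\mathcal M(Y)$. A \emph{problem over} $\mathcal F$ has $F\in\mathcal F(Y)$, while its other maps are arbitrary in $\mathcal M(Y)$.
\end{definition}

\noindent
A class is therefore any hypothesis on the lower level that survives the addition of a variable which only the upper level cares about. Every set of maps generates a class. A hypothesis of the form ``there are constants for which certain inequalities hold'' is $\sigma$-closed, provided the constants can be taken rational and the inequalities pass to uniform limits.

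\begin{definition}\label{def:method}
A \emph{presentation} of $(F,G)$ consists of a number $L\ge1$ and a sequence $(F_k,G_k)_{k\ge1}$ of monotone $L$-Lipschitz maps with
\[
\|F_k-F\|_\infty\le2^{-k},\qquad\|G_k-G\|_\infty\le2^{-k}.
\]
An object is \emph{available at round} $k$ if it is a function of $Y$, $L$ and the first $k$ pairs. A \emph{method} returns a point $x^k\in Y$ available at round $k$, for every $k$. It \emph{converges} on a problem if, for every presentation, $\{x^k\}$ converges to a point of $S^*$. For three-level problems, $M$ is presented in the same way.
\end{definition}

\noindent
There is no limit on the work done in a round. We only ask a method to tolerate vanishing errors, as is customary for ill-posed problems \cite{bakushinsky}. The definition covers the following algorithms.
\begin{itemize}
\item Those that evaluate the maps with any positive tolerances of their choice. They can repeat their last iterate until the data are accurate enough.
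\item Those whose iterates on exact data depend continuously on $(F,G)$ for fixed $L$, such as projection, extragradient and proximal schemes with prescribed parameters. At round $k$, take the largest $j\le k$ such that the $j$th iterate varies by at most $1/j$ over the problems compatible with the data, and return that iterate for one of them. By continuity, $j\to\infty$.
\item Randomized methods that converge almost surely. Their expected iterates form a convergent method, because $S^*$ is compact and convex.
\end{itemize}
Deterministic algorithms that make arbitrary use of exact evaluations are treated in the Appendix.

Our criterion has an a priori and an a posteriori form. A \emph{modulus} is a nondecreasing function $\psi:(0,1]\to(0,1]$ with $\psi(r)\to0$ as $r\downarrow0$.

\begin{definition}\label{def:criteria}
The class $\mathcal F$ has a \emph{common directional error bound} if for every $Y$ there is a modulus $\psi$ such that
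\begin{equation}\label{eq:deb}
E_e(r)=O(\psi(r))\ \text{ as } r\downarrow0,\qquad\forall F\in\mathcal F(Y),\ \forall e\in\mathbb R^n.
\end{equation}
The implied constant may depend on $F$ and $e$. A \emph{certifier} for $\mathcal F$ is a rule giving numbers $\delta_k\in(0,1]$, available at round $k$, such that for every presentation of every problem over $\mathcal F$
\begin{equation}\label{eq:cert}
\delta_k\downarrow0,\quad\text{and for each } x\in S^*,\quad\Delta_x(1/k)\le\delta_k\ \text{ for all large } k.
\end{equation}
\end{definition}

\noindent
In these terms, our results are the following.
\begin{itemize}
\item A class admits a convergent method if and only if it admits a certifier, and if and only if its three-level problems can be solved subsequentially. Algorithm~\ref{alg} then does both jobs (Theorem~\ref{th:general}).
\item For a $\sigma$-closed class, these properties are equivalent to \eqref{eq:deb}, and the parameters of Algorithm~\ref{alg} can be fixed in advance (Theorem~\ref{th:closed}).
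\item Consequently, the Attouch--Czarnecki condition is necessary when the lower level is a convex program, and quasianalyticity is the exact smoothness threshold (Corollaries~\ref{cor:ac} and~\ref{cor:dc}).
\end{itemize}

\section{An anchored projected averaging Tikhonov algorithm}\label{sec:algo}

We recall from \cite[Proposition 3]{lps} that, for $\Psi\in\mathcal M(Y)$, $w\in Y$ and $U\triangleq\|P_Y(w-\Psi(w))-w\|$,
\begin{equation}\label{eq:residual}
U^2\le\max_{y\in Y}\Psi(w)^\top(w-y)\le(D+\|\Psi\|_\infty)\,U.
\end{equation}
The next result adds a third map to \cite[Proposition 1]{lps} and shows where $\Delta_x$ enters.

\begin{proposition}\label{pr:sub}
Let $\tau>0$, $\sigma\in(0,1]$, $\varepsilon\ge0$ and $\Phi\triangleq F+\frac1\tau(G+\sigma M)$. If $w\in Y$ satisfies $\Phi(w)^\top(w-y)\le\varepsilon$ for all $y\in Y$, then
\begin{align}
V(w)&\le\sqrt\varepsilon+(\|G\|_\infty+\|M\|_\infty)/\tau,\label{eq:lev1}\\
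[G(w)+\sigma M(w)]^\top(w-y)&\le\tau\varepsilon,\qquad\forall y\in S,\label{eq:lev2}\\
M(w)^\top(w-x)&\le[\tau\varepsilon+\Delta_x(V(w))]/\sigma,\qquad\forall x\in S^*.\label{eq:lev3}
\end{align}
\end{proposition}
\begin{proof}
Relation \eqref{eq:lev1} follows from \eqref{eq:residual} for $\Psi=\Phi$, since $P_Y$ is nonexpansive. For $y\in S$ we have $F(w)^\top(w-y)\ge0$, which gives \eqref{eq:lev2}. Finally, take $y=x$ in \eqref{eq:lev2} and use $G(w)^\top(x-w)\le\Delta_x(V(w))$. \qed
\end{proof}

\begin{algorithm}[H]
\KwData{$w^0\in Y$, weights $\sigma_i\in(0,1]$, stepsizes $\gamma_j=(j+1)^{-1/2}$;}
\For{$i=1,2,\ldots$}{
(S.1) $\Phi_i=F_i+\frac1i(G_i+\sigma_iM_i)$, $\ y^0=z^0=w^{i-1}$, $\ j=0$\;
(S.2) \While{$\max_{y\in Y}\Phi_i(z^j)^\top(z^j-y)>i^{-2}$}{
$y^{j+1}=P_Y(y^j-\gamma_j\Phi_i(y^j))$\;
$z^{j+1}=\sum_{l=0}^{j+1}\gamma_ly^l\big/\sum_{l=0}^{j+1}\gamma_l$, $\ j\leftarrow j+1$\;}
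(S.3) $w^i=z^j$\;}
\caption{Anchored PATA\label{alg}}
\end{algorithm}

\medskip\noindent
For problem \eqref{eq:nested} we take $M_i(x)=M(x)=x$, which anchors the iterates to the origin. With exact data, $F_i=F$ and $G_i=G$. The inner loop is that of PATA, and it stops for the reason given in \cite[Theorem 1]{lps}. Indeed, expanding $\|y^{l+1}-v\|^2$, summing over $l$ and using monotonicity yields
\[
\Phi_i(v)^\top(z^j-v)\le\frac{D^2+\|\Phi_i\|_\infty^2\sum_{l\le j}\gamma_l^2}{2\sum_{l\le j}\gamma_l},\qquad\forall v\in Y.
\]
If the loop never stopped, the limit points of $\{z^j\}$ would lie in $\SOL(\Phi_i,Y)$ by Minty's lemma, contradicting the test in (S.2). Hence Algorithm~\ref{alg} is a method as soon as $\sigma_i$ is available at round $i$.

\section{Main convergence properties}\label{sec:conv}

We start with sufficiency.

\begin{theorem}\label{th:suff}
Assume (A1)--(A3), let $M\in\mathcal M(Y)$, and suppose that
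\begin{equation}\label{eq:weights}
\sigma_i\to0,\qquad i\sigma_i\to\infty,\qquad\Delta_x(i^{-1/2})/\sigma_i\to0\quad\forall x\in S^*.
\end{equation}
Then every limit point of $\{w^i\}$ solves the three-level problem. If $M$ is the identity, $\{w^i\}$ converges to the least-norm solution of \eqref{eq:nested}.
\end{theorem}
\begin{proof}
Proposition~\ref{pr:sub} applies to $w^i$ with $\tau=i$, $\sigma=\sigma_i$ and $\varepsilon=i^{-2}+3D2^{-i}$. Thus $\tau\varepsilon=O(1/i)$ and $V(w^i)=O(1/i)$. A limit point $w$ lies in $S$ by \eqref{eq:lev1}, and then in $S^*$ by \eqref{eq:lev2}. Since $V(w^i)\le i^{-1/2}$ for large $i$, \eqref{eq:lev3} and \eqref{eq:weights} give $M(w)^\top(w-x)\le0$ for every $x\in S^*$. When $M$ is the identity, only one point has these properties. \qed
\end{proof}

For the converse, fix a method $\mathcal A$, a problem $(Y,F,G)$ and a presentation of it. Until the end of the proof of Proposition~\ref{pr:converse} we assume:
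\begin{enumerate}
\item[(C)] $\mathcal A$ converges on $(Y,F,G+\nabla\theta)$ and on $(\hat Y,\hat F,\hat G+\nabla\theta)$, for every convex $\theta$ with Lipschitz gradient on $Y$ and on $\hat Y$, respectively.
\end{enumerate}
The idea is to use the extra variable $u$ as an indicator. We add to the upper level a small penalty that drives $u$ towards an endpoint of $[0,1]$ if a given ball misses $S^*$. The method may also move $u$ there when the ball does contain a solution. However, it cannot keep raising such false alarms at both endpoints, or it would diverge on a single problem.

Enumerate the closed balls that meet $Y$ and have rational center and positive rational radius. For such a ball $B$ and $b\in\{0,1\}$, define on $\hat Y$
\begin{equation}\label{eq:gadget}
h_{B,b}(x,u)\triangleq\frac{\dist(x,B)^2}{2-|u-b|},\qquad\theta_{B,b}\triangleq\kappa\,h_{B,b}^2.
\end{equation}
The denominator is affine on $[0,1]$, and $(d,v)\mapsto d^2/v$ is convex and nondecreasing in $d$ for $d\ge0$, $v>0$. Both functions are therefore convex. Since $\dist(x,B)\le D$ on $Y$, we can fix $\kappa>0$, depending only on $D$, so that every $\nabla\theta_{B,b}$ is $1$-Lipschitz and bounded by $1$. If $x\in B$, then $\theta_{B,b}$ and its gradient vanish. If $x\notin B$, then $u=b$ is the only minimizer of $\theta_{B,b}(x,\cdot)$.

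A \emph{script} is a finite or infinite sequence $s=(s_1,s_2,\ldots)$ whose entries are pairs $(B,b)$ or blanks. For a blank we put $\theta_{s_j}=0$. For a finite script, $K_s$ is the intersection of its balls, or $\mathbb R^n$ if there are none. With $\varepsilon_j\triangleq2^{-j-1}$, let
\[
G^s\triangleq\hat G+\sum_j\varepsilon_j\nabla\theta_{s_j}.
\]
For an infinite script, the number $L+1$ and the pairs
\[
\Big(\hat F_{k+1},\ \hat G_{k+1}+\sum_{j\le k}\varepsilon_j\nabla\theta_{s_j}\Big),\qquad k\ge1,
\]
form a presentation of $(\hat F,G^s)$. Run $\mathcal A$ on it. The last coordinate of the $k$th iterate depends on the script only through $(s_1,\ldots,s_k)$. We call it $u(s_1,\ldots,s_k)$; it is available at round $k+1$. By (C), for every infinite script $s$,
\begin{equation}\label{eq:simulation}
u(s_1,\ldots,s_k)\to\bar u\quad\text{for some }(\bar x,\bar u)\in\SOL(G^s,\hat S).
\end{equation}

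A \emph{key} is a pair $a=(s,b)$ with $s$ a finite script and $b\in\{0,1\}$. There are countably many keys. We say that $a$ \emph{rejects} $B$ at round $k$ if $B$ is among the first $k$ balls and $|u(s')-b|\le1/3$ for some script $s'$ of length less than $k$ and of the form
\[
s'=(s,\ \text{blanks},\ (B,b),\ \text{blanks}).
\]
Let $C_k(a)$ be $Y$ minus the interiors of the balls that $a$ rejects at round $k$. This set is compact, available at round $k$, and nonincreasing in $k$.

\begin{lemma}\label{le:lock}
The following statements hold.
\begin{enumerate}[(a)]
\item If $a=(s,b)$ and $S^*\cap K_s\ne\emptyset$, then $\bigcap_kC_k(a)\subseteq S^*$.
\item For every $x\in S^*$ there is a key $a=(s,b)$ with $x\in\inter K_s$ and $x\in\bigcap_kC_k(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every point of $Y\setminus S^*$ is interior to one of our balls $B$ with $B\cap S^*=\emptyset$. It suffices to show that $a$ eventually rejects $B$. Since $\SOL(\hat G,\hat S)=S^*\times[0,1]$, Lemma~\ref{le:penalty}(a) in the Appendix gives
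\[
\SOL(G^s,\hat S)=(S^*\cap K_s)\times[0,1].
\]
Extend $s$ to an infinite script with $(B,b)$ in a later position $j$ and blanks in all other new positions. Let $(\bar x_j,\bar u_j)\in\SOL(G^s+\varepsilon_j\nabla\theta_{B,b},\hat S)$ be given by \eqref{eq:simulation}. By Lemma~\ref{le:penalty}(b), every limit point of this sequence minimizes $\theta_{B,b}$ over $(S^*\cap K_s)\times[0,1]$. As $B$ misses $S^*$, this forces $\bar u_j\to b$. Take $j$ with $|\bar u_j-b|<1/3$. A long enough initial segment of the corresponding script shows that $a$ rejects $B$.

(b) Call a finite script $s$ admissible if $x\in\inter K_s$. Suppose that, for every admissible $s$ and both values of $b$, there is an admissible proper extension $s'$ of $s$ with $|u(s')-b|\le1/3$. Start from the empty script and extend it repeatedly, alternating $b=0$ and $b=1$. Along the resulting infinite script, $u$ is at most $1/3$ infinitely often and at least $2/3$ infinitely often. This contradicts \eqref{eq:simulation}.

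Hence there is a key $a=(s,b)$, with $s$ admissible, such that $|u(s')-b|>1/3$ for all admissible proper extensions $s'$. This key never rejects a ball having $x$ in its interior. \qed
\end{proof}

We cannot tell which keys are the ones in (b). The next lemma avoids the issue by constructing one vanishing sequence that eventually serves all relevant keys. It uses the merit functions of Lemma~\ref{le:merit} in the Appendix. These are continuous functions $\rho_k:Y\to[0,\infty)$, available at round $k$, such that
\begin{equation}\label{eq:merit}
\rho_{k+1}\le\rho_k,\qquad\Delta_x(1/k)\le\rho_k(x),\qquad\rho_k(x)\to0\iff x\in S^*.
\end{equation}

\begin{lemma}\label{le:diag}
Suppose that flags $\pi_k(s)\in\{0,1\}$ are available at round $k$ for all finite scripts $s$. Call $s$ accepted if $\pi_k(s)=1$ for all large $k$, and assume that $S^*\cap K_s\ne\emptyset$ for every accepted $s$. Then there are numbers $\delta_k\in(0,1]$, available at round $k$, with $\delta_k\downarrow0$ and the following property. If $x\in S^*$ and all finite scripts with $x\in\inter K_s$ are accepted, then $\rho_k(x)\le\delta_k$ for all large $k$.
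\end{lemma}
\begin{proof}
For a key $a=(s,b)$ set
\[
q_l(a)\triangleq\pi_l(s)\max_{x\in C_l(a)}\rho_l(x),
\]
where a maximum over the empty set is $0$. If $s$ is not accepted, then $q_l(a)=0$ infinitely often. If $s$ is accepted and $\eta>0$, the compact sets $\{x\in C_l(a):\rho_l(x)\ge\eta\}$ decrease and have empty intersection, by Lemma~\ref{le:lock}(a) and \eqref{eq:merit}. They are thus eventually empty. In both cases $\liminf_lq_l(a)=0$.

List the keys as $a_1,a_2,\ldots$. Call an integer $m\ge1$ completed at round $k$ if
\[
\min_{m\le l\le k}q_l(a_j)\le1/m,\qquad j=1,\ldots,m,
\]
which requires $m\le k$. Every $m$ is completed at some round and stays completed afterwards. Let $m_k$ be the largest integer completed at round $k$, or $1$ if there is none. Then $\delta_k\triangleq1/m_k\downarrow0$.

Let $x$ be as in the statement, and let $a_j$ be a key given for $x$ by Lemma~\ref{le:lock}(b). Its script is accepted, so $\rho_l(x)\le q_l(a_j)$ for all $l$ beyond some $l_0$. Once $m_k>\max\{j,l_0\}$, there is $l\in[m_k,k]$ with
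$\rho_k(x)\le\rho_l(x)\le q_l(a_j)\le\delta_k$. \qed
\end{proof}

\begin{proposition}\label{pr:converse}
For every method $\mathcal A$ there is a rule giving numbers $\delta_k\in(0,1]$, available at round $k$, such that \eqref{eq:cert} holds for every presentation of every problem satisfying (C).
\end{proposition}
\begin{proof}
\emph{Step 1: a bound at one solution.} Let $x^k$ be the iterates of $\mathcal A$ on the given presentation, with limit $\bar x\in S^*$. Put $\pi_k(s)=1$ exactly when $x^k\in K_s$. If $s$ is accepted, then $\bar x\in S^*\cap K_s$. If $\bar x\in\inter K_s$, then $s$ is accepted. Lemma~\ref{le:diag} yields a vanishing sequence that eventually dominates $\rho_k(\bar x)$.

\emph{Step 2: recognizing when $K_s$ meets $S^*$.} Fix a finite script $s$ and let
\[
G'\triangleq G+\sum_{B\text{ in }s}\nabla\dist(\cdot,B)^2.
\]
The problem $(Y,F,G')$ satisfies (C). We present it by adding the same sum to each $G_k$ and enlarging $L$. Apply Step 1 to this problem, and call $\rho_k'$, $\delta_k'$ and $\bar x'$ the resulting objects. We claim that $S^*\cap K_s\neq\emptyset$ if and only if
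\begin{equation}\label{eq:test}
\text{some } x\in Y\cap K_s\text{ satisfies }\rho'_k(x)\le\delta'_k\text{ for all large }k.
\end{equation}
If $S^*\cap K_s\ne\emptyset$, then $\SOL(G',S)=S^*\cap K_s$ by Lemma~\ref{le:penalty}(a), so $x=\bar x'$ satisfies \eqref{eq:test}. Conversely, a point $x$ as in \eqref{eq:test} lies in $\SOL(G',S)$ by \eqref{eq:merit}. Since $G'(x)=G(x)$, it lies in $S^*$.

For $1\le N\le k$, consider the compact set
\[
Q_{N,k}\triangleq\{x\in Y\cap K_s:\rho'_l(x)\le\delta'_l\text{ for }N\le l\le k\}.
\]
Let $N_k$ be the least $N$ with $Q_{N,k}\ne\emptyset$, or $k+1$ if there is none. The sequence $\{N_k\}$ is nondecreasing. By compactness, it is bounded if and only if \eqref{eq:test} holds. Define new flags by putting $\pi_k(s)=1$ exactly when $k\ge2$ and $N_k=N_{k-1}$. Then $s$ is accepted if and only if $S^*\cap K_s\ne\emptyset$.

\emph{Step 3: a bound at every solution.} Apply Lemma~\ref{le:diag} to the original problem with the new flags. Every $x\in S^*$ now meets its hypothesis, so $\Delta_x(1/k)\le\rho_k(x)\le\delta_k$ for all large $k$. The construction refers only to $\mathcal A$, $Y$ and the presentation, and so it defines a single rule for all problems. \qed
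\end{proof}

We can now state the two main results.

\begin{theorem}\label{th:general}
For any class $\mathcal F$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some method converges on every problem \eqref{eq:nested} over $\mathcal F$.
\item For some method, all limit points are solutions, for every presentation of every three-level problem over $\mathcal F$.
\item There is a certifier for $\mathcal F$.
\item There is a rule for the weights, with $\sigma_i$ available at round $i$, such that Algorithm~\ref{alg} converges to the least-norm solution of every problem \eqref{eq:nested} over $\mathcal F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (i), every problem over $\mathcal F$ satisfies (C), so Proposition~\ref{pr:converse} gives (iii). Given a certifier, let
\[
\sigma_i\triangleq\max\{\delta_{\lfloor\sqrt i\rfloor},\,1/i\}^{1/2}.
\]
For each $x\in S^*$ we have $\Delta_x(i^{-1/2})\le\sigma_i^2$ for large $i$. Hence \eqref{eq:weights} holds, and Theorem~\ref{th:suff} gives (ii) and (iv). Clearly (iv) implies (i). So does (ii), by taking the identity as third map. \qed
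\end{proof}

\noindent
The same equivalence holds for algorithms based on exact evaluations, see Proposition~\ref{pr:exact}. For $\sigma$-closed classes, the criterion can be read off the lower-level problems, and nothing is gained by choosing the weights adaptively.

\begin{theorem}\label{th:closed}
If $\mathcal F$ is $\sigma$-closed, statements (i)--(iv) are also equivalent to each of the following.
\begin{enumerate}
\item[(v)] Some method converges on every problem over $\mathcal F$ in which $G$ is the gradient of a convex function.
\item[(vi)] $\mathcal F$ has a common directional error bound.
\item[(vii)] Statement (iv) holds with weights that depend only on $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
It is clear that (i) implies (v) and that (vii) implies (iv). Under (vi), the weights $\sigma_i\triangleq\max\{\psi(i^{-1/2}),1/i\}^{1/2}$ satisfy \eqref{eq:weights} because of \eqref{eq:chain}. This gives (vii).

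Assume (v), and take the rule $\delta_k$ that Proposition~\ref{pr:converse} associates with the method. Fix $Y$ with $\mathcal F(Y)\neq\emptyset$. If $F\in\mathcal F(Y)$ and $G\equiv-e$ is constant, then (C) holds and $\Delta_x=E_e$ for all $x\in S^*$. Therefore, for every presentation of such a problem,
\begin{equation}\label{eq:linear}
\delta_k\downarrow0\qquad\text{and}\qquad E_e(1/k)\le\delta_k\ \text{ for all large }k.
\end{equation}

By the Arzel\`a--Ascoli theorem, $\mathcal F(Y)$ is a union of nonempty compact sets $\mathcal F_\nu$, $\nu\ge1$, where the maps in $\mathcal F_\nu$ share a Lipschitz constant $L_\nu\ge1$. Fix $\nu$, and let $\mathcal K$ be the compact set of pairs $(F,-e)$ with $F\in\mathcal F_\nu$ and $\|e\|=1$. Choose finite $2^{-k}$-nets $\mathcal N_k\subseteq\mathcal K$. Let $\Pi$ consist of the sequences in $\prod_k\mathcal N_k$ which, together with $L_\nu$, present some element of $\mathcal K$. Every element of $\mathcal K$ has such a presentation. Moreover, $\Pi$ is compact, being the projection of a closed subset of $\mathcal K\times\prod_k\mathcal N_k$.

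The function $\delta_k$ depends on $k$ coordinates only, so it is continuous on $\Pi$. By \eqref{eq:linear} and Dini's theorem, $\bar\delta_k^{\,\nu}\triangleq\max_\Pi\delta_k\downarrow0$. Hence
\[
\psi(r)\triangleq\sum_{\nu\ge1}2^{-\nu}\,\bar\delta^{\,\nu}_{\lfloor1/r\rfloor}
\]
is a modulus. For $F\in\mathcal F_\nu$ and $\|e\|=1$, relation \eqref{eq:linear} gives $E_e(r)\le2^\nu\psi(r)$ for all small $r$. As $E_e$ is positively homogeneous in $e$, (vi) follows. \qed
\end{proof}

\section{Applications and examples}\label{sec:examples}

We first consider the case where $F=\nabla f$ with $f$ convex. Let $f^*\triangleq\min_Yf$ and
\[
\alpha_p(\eta)\triangleq\max_{z\in Y}\Big\{p^\top z-\max_{y\in S}p^\top y-\frac{f(z)-f^*}{\eta}\Big\}.
\]
This quantity is nonnegative and nondecreasing in $\eta>0$. Given positive Tikhonov parameters $\eta_k\downarrow0$ with $\sum_k\eta_k=\infty$, the discrete form of the Attouch--Czarnecki condition \cite{attouch} reads
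\begin{equation}\label{eq:ac}
\sum_k\eta_k\,\alpha_p(\eta_k)<\infty,\qquad\forall p\in\mathbb R^n.
\end{equation}
The summand is the usual difference between a Fenchel conjugate and the support function of $S$ at $\eta_kp$, see \cite[Section 3.1]{dvurechensky}. Every $p$ is a normal vector to $S$, because $S$ is compact.

\begin{corollary}\label{cor:ac}
Let $\mathcal F$ be a $\sigma$-closed class of gradients of convex functions. Some method converges on all problems over $\mathcal F$ if and only if, for every $Y$, there is one sequence $\{\eta_k\}$ as above such that \eqref{eq:ac} holds for all $\nabla f\in\mathcal F(Y)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:closed}, we only need to compare \eqref{eq:ac} with \eqref{eq:deb}. If $L\ge1$ is a Lipschitz constant of $F$, then
\[
V(z)^2/(2L)\le f(z)-f^*\le(D+\|F\|_\infty)V(z),\qquad\forall z\in Y.
\]
The left inequality is the descent lemma for the step $\frac1L[P_Y(z-F(z))-z]$. The right one follows from convexity and \eqref{eq:residual}.

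Assume \eqref{eq:ac}, and let $t_k\triangleq\eta_1+\cdots+\eta_k$. Since $\alpha_p$ is nondecreasing, $t_k\alpha_p(\eta_k)$ is bounded by the sum in \eqref{eq:ac}. For every $k$,
\[
E_p(r)\le\alpha_p(\eta_k)+(D+\|F\|_\infty)\,r/\eta_k.
\]
So \eqref{eq:deb} holds with the modulus $\psi(r)\triangleq\min\{1,\inf_k(1/t_k+r/\eta_k)\}$.

Assume \eqref{eq:deb}. A maximizer $z$ in the definition of $\alpha_p(\eta)$ satisfies $f(z)-f^*\le\eta\|p\|D$, and so $V(z)\le\eta^{1/3}$ for small $\eta$. Thus $\alpha_p(\eta)=O(\psi(\eta^{1/3}))$. Choose integers $n_1<n_2<\cdots$ with $\psi(n_m^{-1/3})\le2^{-m}$, and let $\{\eta_k\}$ take the value $1/n_m$ exactly $n_m$ times. The $m$th block adds $1$ to $\sum_k\eta_k$ and $O(2^{-m})$ to the sum in \eqref{eq:ac}. \qed
\end{proof}

Next we ask how much smoothness of $F$ is needed. Let $1=\mu_0\le\mu_1\le\cdots$ be such that $\{\mu_j/j!\}$ is log-convex. For a box $Y$ with nonempty interior, let $\mathcal F_\mu(Y)$ consist of the monotone maps with a $C^\infty$ extension to a neighborhood of $Y$ on which, for some $c>0$,
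\[
\|\partial^\beta F\|\le c^{|\beta|+1}\mu_{|\beta|}\qquad\text{for all multi-indices }\beta.
\]
For other sets $Y$, let $\mathcal F_\mu(Y)=\emptyset$. The choice $\mu_j=j!$ gives the analytic maps, and $\mu_j=(j!)^q$ with $q>1$ gives the Gevrey classes.

\begin{corollary}\label{cor:dc}
Some method converges on all problems over $\mathcal F_\mu$ if and only if the class is quasianalytic, that is, $\sum_j\mu_j/\mu_{j+1}=\infty$. In that case Algorithm~\ref{alg} converges with $\sigma_i=1/\ln(i+2)$.
\end{corollary}
\begin{proof}
Suppose that the series diverges. By \cite{rsw}, the maps in $\mathcal F_\mu(Y)$ are definable in a polynomially bounded o-minimal structure. The continuous functions $V$ and $\dist(\cdot,S)$ are then definable, and they have the same zeros on the compact set $Y$. The {\L}ojasiewicz inequality for such structures \cite{vdd} gives $\dist(\cdot,S)\le c'V^\gamma$ for some $c',\gamma>0$. By \eqref{eq:chain}, the stated weights satisfy \eqref{eq:weights}.

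Suppose that the series converges. For a fixed $c$ and a fixed neighborhood, the defining bounds pass to uniform limits by the Arzel\`a--Ascoli theorem. So $\mathcal F_\mu$ is $\sigma$-closed, and it suffices to disprove \eqref{eq:deb}. By the Denjoy--Carleman theorem, some nonzero compactly supported function on $\mathbb R$ satisfies bounds of the above form, and so does its square \cite[Chapter 19]{rudin}. Integrating, translating and scaling this square, we get a nondecreasing $\chi:\mathbb R\to[0,1]$ that satisfies such bounds and is positive exactly on $(0,\infty)$.

Given a modulus $\psi$, choose $r_j\downarrow0$ in $(0,1]$ with $\psi(r_j)\le j^{-2}$, and let
\begin{equation}\label{eq:flat}
F(x)\triangleq\sum_{l\ge1}2^{-l}r_l\,\chi(x-1/l),\qquad Y=[0,1].
\end{equation}
Then $F\in\mathcal F_\mu(Y)$, $S=\{0\}$ and $V(1/j)\le F(1/j)\le r_j$. Hence $E_1(r_j)\ge1/j\ge j\psi(r_j)$, and \eqref{eq:deb} fails. \qed
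\end{proof}

\noindent
In particular, under (A1)--(A3) alone, no method in the sense of Definition~\ref{def:method} can replace the subsequential convergence in \cite[Theorem 1]{lps} by full convergence, or extend it to three levels. We close with three examples that set the criterion apart from nearby conditions.

\begin{example}
\emph{The operator form of \eqref{eq:ac} is not necessary.} Take the lower level of \cite[Section 5]{lps}, that is, $F(z)=(z_2,-z_1)$ on the unit disc, with $S=\{0\}$. By \eqref{eq:residual}, $\|z\|\le3V(z)$, so \eqref{eq:deb} holds with $\psi(r)=r$. The condition in \cite{bot} asks for summability of the numbers
\[
\sup\{(\eta_kp-v)^\top z:\ z\in Y,\ v\in F(z)+N_Y(z)\},
\]
where $N_Y$ is the normal cone. Taking $z=p/\|p\|$ and $v=F(z)$ shows that they are at least $\eta_k\|p\|$. That condition therefore fails whenever $\sum_k\eta_k=\infty$.
\end{example}

\begin{example}
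\emph{A common bound on $\dist(\cdot,S)$ is not necessary.} In the unit disc $Y$, choose pairwise disjoint caps $\{z\in Y:p_j^\top z\ge c_j\}$, with $\|p_j\|=1$ and $c_j\in(0,1)$. Consider all maps
\[
F(z)=\sum_{j\ge1}a_j\max\{0,\,p_j^\top z-c_j\}\,p_j,\qquad0<a_j\le2^{-j}.
\]
Here $S=\{z\in Y:p_j^\top z\le c_j\ \forall j\}$. We have $\dist(p_j,S)\ge1-c_j$ and $V(p_j)\le a_j$, where $a_j$ can be arbitrarily small. So no single modulus gives $\dist(\cdot,S)=O(\psi(V))$ for all these maps.

Now let $\|e\|=1$. If $e\in S$, then $E_e=0$. Otherwise $e$ lies in one cap, say the $j$th. The maximum of $e^\top z$ over $\{z\in Y:p_j^\top z\le c_j\}$ is then attained on the chord of that cap, which lies in $S$. For $z\in Y_r$, \eqref{eq:residual} gives $F(z)^\top z=O(r)$, and so $p_j^\top z\le c_j+O(r)$. Shrinking $z$ by a factor $1-O(r)$ restores the $j$th constraint. Thus $E_e(r)=O(r)$, and \eqref{eq:deb} holds.
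\end{example}

\begin{example}
\emph{Theorem~\ref{th:closed} needs $\sigma$-closedness.} Consider the class generated by the maps on $[0,1]$ for which $S$ is a singleton. It violates \eqref{eq:deb}, by \eqref{eq:flat}. On the other hand, let $d_k$ be the smallest width, along the first coordinate, of the sets $Z_1,\ldots,Z_k$ in the proof of Lemma~\ref{le:merit}. Then $d_k\downarrow0$ and $\dist(\cdot,S)\le d_k$ on $Y_{1/k}$. By \eqref{eq:chain}, $\delta_k=\min\{1,\sqrt{d_k}+1/k\}$ is a certifier.
\end{example}

\section{Conclusions}

We have characterized the hypotheses on the lower level under which monotone nested VIs can be solved with convergent iterates. Any convergent method yields asymptotically valid bounds on how much nearly feasible points outperform a solution, and such bounds make the anchored version of PATA converge (Theorem~\ref{th:general}). For $\sigma$-closed classes the question reduces to the directional error bound \eqref{eq:deb} (Theorem~\ref{th:closed}).

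The certifier in Proposition~\ref{pr:converse} is a tool for proving necessity. It is not efficient, and it does not reveal the round from which its bounds are valid. Our arguments also rely on the compactness of $Y$. Whether they extend to unbounded sets, or to weak convergence in Hilbert spaces, remains open.

\section*{Appendix}

The first two lemmas were used in Section~\ref{sec:conv}.

\begin{lemma}\label{le:penalty}
Let $K$ be nonempty, compact and convex, let $\Gamma$ be monotone and continuous on $K$, and let $\theta$ be convex and continuously differentiable.
\begin{enumerate}[(a)]
\item Suppose that $\theta\ge0$, that $\nabla\theta=0$ wherever $\theta=0$, and that $\theta$ vanishes at some point of $\SOL(\Gamma,K)$. Then $\SOL(\Gamma+\nabla\theta,K)=\SOL(\Gamma,K)\cap\{\theta=0\}$.
\item If $y_j\in\SOL(\Gamma+\varepsilon_j\nabla\theta,K)$ with $0<\varepsilon_j\to0$, every limit point of $\{y_j\}$ minimizes $\theta$ over $\SOL(\Gamma,K)$.
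\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon>0$, $y\in\SOL(\Gamma+\varepsilon\nabla\theta,K)$ and $y'\in\SOL(\Gamma,K)$. Monotonicity gives $\Gamma(y)^\top(y'-y)\le0$. Hence $\nabla\theta(y)^\top(y'-y)\ge0$, and so $\theta(y)\le\theta(y')$. In case (a), this forces $\theta(y)=0$ and $\nabla\theta(y)=0$, which proves one inclusion; the other is immediate. In case (b), limit points lie in $\SOL(\Gamma,K)$ by continuity, and the inequality passes to the limit. \qed
\end{proof}

\begin{lemma}\label{le:merit}
There are continuous functions $\rho_k:Y\to[0,\infty)$, available at round $k$, that satisfy \eqref{eq:merit}.
\end{lemma}
\begin{proof}
Let $Z_l\triangleq\{z\in Y:\|P_Y(z-F_l(z))-z\|\le2/l\}$. Since $2^{-l}\le1/l$, we have $Y_{1/l}\subseteq Z_l\subseteq Y_{3/l}$. Define $\rho_k\triangleq\min_{l\le k}\tilde\rho_l$, where
\[
\tilde\rho_l(x)\triangleq D2^{-l}+\max\Big\{\max_{z\in Y}F_l(z)^\top(x-z),\ \max_{z\in Z_l}G_l(z)^\top(x-z)\Big\}.
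\]
With $g(x)\triangleq\max_{z\in Y}F(z)^\top(x-z)\ge0$, we get
\[
\max\{g(x),\Delta_x(1/l)\}\le\tilde\rho_l(x)\le\max\{g(x),\Delta_x(3/l)\}+2D2^{-l}.
\]
The first two relations in \eqref{eq:merit} follow, as $\Delta_x$ is nondecreasing. By compactness, $\Delta_x(r)\downarrow\Delta_x(0)$ as $r\downarrow0$, so $\rho_k(x)\to\max\{g(x),\Delta_x(0)\}$. By Minty's lemma, applied at both levels, this limit is zero exactly when $x\in S^*$. \qed
\end{proof}

Finally we turn to the \emph{exact model}. Here an algorithm knows $Y$ and a Lipschitz constant $L$. In each round it evaluates the maps exactly at finitely many adaptively chosen points. It is deterministic, and otherwise unrestricted. An object is now available at round $k$ if it is determined by finitely many such evaluations.

\begin{proposition}\label{pr:exact}
Proposition~\ref{pr:converse} and Theorem~\ref{th:general} also hold in the exact model.
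\end{proposition}
\begin{proof}
Algorithm~\ref{alg} fits this model. A presentation can also be obtained in it: evaluate the maps on a fine enough finite net of $Y$, and choose monotone $L$-Lipschitz maps with the same values. So Lemma~\ref{le:merit} still applies. The constructions in Section~\ref{sec:conv} involve finitely many scripts per round. It thus suffices to define numbers $u(s_1,\ldots,s_k)$ for which \eqref{eq:simulation} holds. The proof of Lemma~\ref{le:lock} allows any coefficients $\varepsilon_j\in(0,2^{-j-1}]$ that depend on the script only through $s_1,\ldots,s_j$.

We use a second extra variable $t\in[0,1]$, and accordingly let (C) include the problems on $\hat Y\times[0,1]$. Write $y=(x,u)$. We run $\mathcal A$ with lower-level map $(F(x),0,0)$ and upper-level map $(G(x),0,0)+\nabla\Theta(y,t)$, building $\Theta$ during the run. By repeating iterates, we may assume that $\mathcal A$ makes one evaluation per round.

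Start with $\Theta_0\triangleq(t-\frac12)^2$, $I_0\triangleq(0,1)$ and $c_0\triangleq\frac12$. At round $j$, let $t_j$ be the last coordinate of the requested point. Choose a smooth function $\zeta$ with compact support in $I_{j-1}$ that equals $1$ on an open interval $J_j$ containing $c_{j-1}$. Set
\[
\Theta_j\triangleq\Theta_{j-1}+\varepsilon_j\,\zeta(t)^2\,[\theta_{s_j}(y)+t],\qquad c_j\triangleq c_{j-1}-\varepsilon_j/2.
\]
Take $\varepsilon_j\in(0,2^{-j-1}]$ so small that:
\begin{itemize}
\item $c_j\in J_j\setminus\{t_j\}$;
\item the gradient of the new term has norm and Lipschitz constant at most $2^{-j}$;
\item the new term plus $2^{-j-1}t^2$ is convex.
\end{itemize}
To see that the last requirement can be met, let $h$ be as in \eqref{eq:gadget}. Along any line segment, with dots denoting derivatives, $h\ge0$ and $\ddot h\ge0$ give almost everywhere
\[
\big((\zeta h)^2\big)^{\cdot\cdot}\ \ge\ 2(\zeta\dot h+2\dot\zeta h)^2-h^2(6\dot\zeta^2-2\zeta\ddot\zeta)\ \ge\ -C\,\dot t^{\,2},
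\]
with $C$ independent of the segment. The function $\zeta(t)^2t$ obeys a bound of the same form.

Answer the request using $\Theta_j$, and let $u(s_1,\ldots,s_j)$ be the $u$-coordinate of the resulting iterate. Then choose an open interval $I_j$ containing $c_j$ whose closure lies in $J_j\setminus\{t_j\}$.

Later terms vanish near $t=t_j$, so all answers are exact for $\Theta\triangleq\lim_j\Theta_j$. The gradient of $\Theta$ is $3$-Lipschitz, and $\Theta-t^2/2$ is convex. The limit $c\triangleq\lim_jc_j$ lies in every $J_j$. Hence, for all $y$,
\[
\partial_t\Theta(y,c)=2\big(c-\tfrac12\big)+\sum_j\varepsilon_j=0,\qquad\nabla_y\Theta(y,c)=\sum_j\varepsilon_j\nabla\theta_{s_j}(y).
\]
Every solution of the simulated problem therefore has $t=c$ and $y\in\SOL(G^s,\hat S)$. The convergence of $\mathcal A$, run with the constant $L+3$, gives \eqref{eq:simulation}. \qed
\end{proof}

\noindent
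Theorem~\ref{th:closed} does not carry over to the exact model. On an interval, exact sign tests locate the endpoints of $S$ to any accuracy, however flat $F$ is. This yields a certifier for the closed class generated by $\mathcal M([0,1])$, although \eqref{eq:deb} fails there.

\begin{thebibliography}{99}

\bibitem{attouch}
Attouch, H., Czarnecki, M.O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differential Equations \textbf{248}, 1315--1344 (2010)

\bibitem{bakushinsky}
Bakushinsky, A., Goncharsky, A.: Ill-Posed Problems: Theory and Applications. Kluwer (1994)

\bibitem{blum}
Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Information and Control \textbf{28}, 125--155 (1975)

\bibitem{bolte}
Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999

\bibitem{bot}
Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819

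\bibitem{botcsetnek}
Bo\c{t}, R.I., Csetnek, E.R.: Forward-backward and Tseng's type penalty schemes for monotone inclusion problems. Set-Valued Var. Anal. \textbf{22}, 313--331 (2014)

\bibitem{cabot}
Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. \textbf{15}, 555--572 (2005)

\bibitem{chen}
Chen, L., Xu, J., Zhang, J.: On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. arXiv:2301.00712

\bibitem{vdd}
van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84}, 497--540 (1996)

\bibitem{dvurechensky}
Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791

\bibitem{fp}
Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)

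\bibitem{facchinei2014}
Facchinei, F., Pang, J.S., Scutari, G., Lampariello, L.: VI-constrained hemivariational inequalities: distributed algorithms and power control in ad-hoc networks. Math. Program. \textbf{145}, 59--96 (2014)

\bibitem{jayne}
Jayne, J.E., Rogers, C.A.: First level Borel functions and isomorphisms. J. Math. Pures Appl. \textbf{61}, 177--205 (1982)

\bibitem{lampariello2020}
Lampariello, L., Neumann, C., Ricci, J.M., Sagratella, S., Stein, O.: An explicit Tikhonov algorithm for nested variational inequalities. Comput. Optim. Appl. \textbf{77}, 335--350 (2020)

\bibitem{lps}
Lampariello, L., Priori, G., Sagratella, S.: On the solution of monotone nested variational inequalities. arXiv:2105.13463

\bibitem{qu}
Qu, S., Peypouquet, J., Staudigl, M.: Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495

\bibitem{rsw}
Rolin, J.P., Speissegger, P., Wilkie, A.J.: Quasianalytic Denjoy--Carleman classes and o-minimality. J. Amer. Math. Soc. \textbf{16}, 751--777 (2003)

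\bibitem{rudin}
Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987)

\bibitem{samadi}
Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511

\bibitem{shafiei}
Shafiei, A., Kungurtsev, V., Marecek, J.: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version

\bibitem{solodov}
Solodov, M.: An explicit descent method for bilevel convex optimization. J. Convex Anal. \textbf{14}, 227--237 (2007)

\end{thebibliography}

\end{document}
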